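# On the Probability of Reaching Local Optima in Learning Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how likely randomized equivalence search is to find a given inclusion optimal Bayesian network (BN). Nielsen, Kočka and Peña proved that, under the composition property, their stochastic equivalence search algorithm (SES) asymptotically returns every such model with nonzero probability. For a model with $n$ nodes, $e$ arcs and in-degrees $d(X)$, we prove that this probability is at least $(e/(3000n^2))^e/\prod_X d(X)!$. Up to the value of the constant, the bound is attained at every maximum in-degree $d\le n/2$. The worst case of SES is therefore $n^{-(1+o(1))dn}$ for $d=o(n)$, and $n^{-\Theta(n^2)}$ in general. For strictly positive distributions, we give a new search strategy that raises the guarantee to $n!\,e!/(n+e+1)!$ at every level of greediness. This is singly exponential for sparse models, and it is optimal among all algorithms up to a constant factor in the base.

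## 1 INTRODUCTION

BNs are commonly learned by local search over equivalence classes of acyclic directed graphs (DAGs). Given enough data from a distribution faithful to a DAG, the greedy equivalence search algorithm (GES) finds the generating model (Chickering 2002). Under the weaker composition property it finds an inclusion optimal model (Chickering and Meek 2002). There may be many of these, and GES may miss the best one.

Nielsen, Kočka and Peña (2003) address this with the $k$-greedy equivalence search algorithm (KES). Its least greedy instance, SES, moves to a uniformly random improving neighbor. Their main theorem says that SES can return every inclusion optimal model, so that repeated runs eventually find them all. The theorem does not say how many runs are needed. Its proof exhibits one path through neighborhoods that may be exponentially large, which gives a probability of $2^{-O(n^3)}$.

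Later work reduces the cost of equivalence search (Chickering and Meek 2015) or changes the order in which moves are tried (Nazaret and Blei 2024, Ejaz and Bareinboim 2025). Zhou and Chang (2023) bound the mixing time of a sampler under conditions that single out one true model. These results do not bound the probability of reaching one optimum among many. Ordering based methods (Teyssier and Koller 2005, Lam et al. 2022) do offer a baseline. For a strictly positive distribution an ordering determines a minimal DAG, so a random ordering yields each inclusion optimal model with probability at least $1/n!$. We know of no better general guarantee.

We strengthen the theorem of Nielsen et al. in two ways. First, for the same algorithm and under the same assumptions, we replace "nonzero" by an explicit bound and show that it is sharp. Second, for strictly positive distributions, we give a search strategy that reaches every inclusion optimal model of in-degree at most $d$ with probability at least $(3d+3)^{-n}/(n+dn+1)$, even when its moves are chosen greedily. No algorithm can guarantee more than $(d/3)^{-n}$.

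Section 2 fixes notation and recalls known results. Section 3 proves the bounds for SES, and Section 4 presents the new algorithm. Section 5 compares both with the best that any algorithm can do. Section 6 summarizes the results and the open questions.

## 2 BASIC CONCEPTS

Let $V$ be a set of $n\ge2$ variables, each with finitely many and at least two states. Juxtaposition denotes union. The letter $e$ always denotes a number of arcs.

For a DAG $G$ over $V$, $Pa_G(Y)$ is the set of parents of $Y$. A *causal order* lists parents before their children. The *model* $M(G)$ consists of the distributions that factorize according to $G$. Equivalently, each node is independent of its other predecessors given its parents, in one causal order and then in all. A model is *inclusion optimal* w.r.t. $p$ if it contains $p$ and no strictly smaller model does.

An *edge* is a pair of adjacent nodes. A *v-structure* is a pattern $X\to Y\leftarrow Z$ with $X$ and $Z$ non-adjacent. Two DAGs are *equivalent*, i.e. define the same model, iff they have the same edges and v-structures (Verma and Pearl 1990).

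An arc is *compelled* if it occurs in all equivalent DAGs, and *reversible* otherwise. We speak of compelled and reversible parents accordingly. Making the reversible arcs undirected gives a graph with no partially directed cycle and no induced $X\to Y-Z$ (Andersson et al. 1997, Theorem 4.1). Since the arcs of a v-structure are compelled, we obtain:

**(E)** Nodes joined by a path of reversible arcs have the same compelled parents, and any arc between them is reversible. The reversible parents of a node are pairwise adjacent.

We use the semi-graphoid axioms freely. The *composition* property is
$$A\perp B|C\ \wedge\ A\perp D|C\ \Rightarrow\ A\perp BD|C .$$
It holds whenever $A\not\perp B|C$ always implies $X\not\perp Y|C$ for some $X\in A$ and $Y\in B$. Strictly positive distributions satisfy *intersection*: $A\perp B|CD\wedge A\perp D|CB\Rightarrow A\perp BD|C$.

The *inclusion boundary* $IB(M)$ consists of the models immediately above or below $M$ in the inclusion order. These are exactly the models obtained by adding or removing one arc in some DAG representing $M$ (Chickering 2002). Adding $X\to Y$ when $Y$ has parent set $P$ is an *addition*, and the opposite move is a *removal*. Both have the *label* $(X,Y|P)$, with unordered *endpoints* $X,Y$ and *conditioning set* $P$. An addition is *improving* if $X\not\perp Y|P$ in $p$. A removal is improving if $X\perp Y|P$ in $p$.

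The *characteristic imset* (Studený et al. 2010) assigns a value to each set $S$ of at least two nodes. It is $c(S)=1$ if some node of $S$ has all the others as parents, and $c(S)=0$ otherwise. That node is unique, and we call it the *sink* of $S$. Two DAGs have the same imset iff they are equivalent. The definition gives the following (see also Linusson et al. 2023, Proposition 3.7).

**(C)** An addition labeled $(X,Y|P)$ raises $c(S)$ from 0 to 1 for all $S$ with $XY\subseteq S\subseteq XYP$, and changes no other value. A removal lowers the same values. In particular, each neighbor of a model has exactly one label, and distinct neighbors have distinct labels.

Throughout, the data are complete and i.i.d. from $p$. The score is score equivalent and *locally consistent*: with probability tending to one, improving moves increase it and all other moves decrease it. The Bayesian information criterion qualifies even if $p$ has zeros. Indeed, the log-likelihood gain of an addition is linear in the sample size under dependence and bounded in probability under independence, while the penalty is logarithmic.

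A *$k$-greedy choice* from a set $B$ of moves takes the best scoring member of a random subset of size $\max(1,\lfloor k|B|\rfloor)$. KES starts at the empty graph and makes $k$-greedy choices among the score increasing moves until none is left. SES is the case $k=0$. As there are finitely many moves, the output of SES converges in distribution to that of the process that picks a uniformly random improving move in each step. We write $\pi_p(M)$ for the probability that this process ends at $M$.

**Theorem 1** *(Nielsen et al. 2003, Theorems 4 and 5) If $p$ satisfies composition, then $\pi_p(M)>0$ iff $M$ is inclusion optimal w.r.t. $p$.*

The next lemma collects arguments of Chickering and Meek (2002) and Nielsen et al. (2003).

**Lemma 1** *(a) If $p\in M$, then no addition is improving at $M$, and a removal is improving iff its result contains $p$. Such an $M$ is inclusion optimal iff it has no improving move.*

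*(b) If $M(G)$ is inclusion optimal, then $Y\not\perp Pa_G(Y)\setminus Q\,|\,Q$ for all $Q\subsetneq Pa_G(Y)$. Under composition, the parents of $Y$ can thus be listed as a* chain *$X_1,X_2,\dots$ with $Y\not\perp X_i|X_1\dots X_{i-1}$ for all $i$.*

**Proof:** The smaller model of a move labeled $(X,Y|P)$ consists of the distributions in the larger one that satisfy $X\perp Y|P$. If $M$ contains $p$ but is not inclusion optimal, then some model immediately below $M$ contains $p$. This proves (a).

If the dependence in (b) failed, then $p$ would still factorize after reducing the parents of $Y$ to $Q$. By composition, some single parent outside $Q$ is dependent on $Y$ given $Q$. Starting from $Q=\emptyset$ and repeating gives the chain. □

## 3 SES ALGORITHM

### 3.1 LOWER BOUND

The chains of different nodes can be interleaved arbitrarily, so many paths lead to $M(G)$. The difficulty is that these paths may visit models with exponentially many neighbors. We construct a large family of interleavings along which the neighborhood has quadratic size on average.

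Fix a DAG $H$ and a causal order. Let $u(X)$ be the number of reversible parents of $X$. The *descent* from $X$ starts at $X$ and repeatedly passes to the last parent in the causal order, until it reaches a node without parents. It *lands on* $i\ge0$ if its first node with at most $i$ parents has exactly $i$ parents.

**Lemma 2** *(a) $|IB(M(H))|\le n\sum_X3^{u(X)}$.*

*(b) If $X$ has $h$ parents, then the descent from $X$ lands on each of $h-1,\dots,h-u(X)$.*

**Proof:** (a) By (C), a neighbor is determined by a node $Y$, its parent set in some equivalent DAG, and one further node. The parent set is determined by the reversible parents, which together with $Y$ form a clique of reversible arcs by (E). In $H$, this clique consists of its last node $X$ and some reversible parents of $X$. The number of such cliques with one marked node is at most
$$\sum_X\sum_j\binom{u(X)}{j}(j+1)\le\sum_X\sum_j\binom{u(X)}{j}2^j=\sum_X3^{u(X)}.$$

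(b) Let $u(Y)>0$ and let $Y'$ be the last parent of $Y$. By (E), the compelled parents of $Y$ are parents of every reversible parent of $Y$. So $Y'$ is a reversible parent. The other reversible parents are adjacent to $Y'$ and precede it. Hence $Pa(Y)\setminus Y'\subseteq Pa(Y')$.

Thus the number of parents falls by at most one in each step of the descent, until a node with $u=0$ is reached. That node has the same compelled parents as $X$, so it has $h-u(X)$ parents. □

A *schedule* of length $d$ is a vector with $0<\tau_1<\dots<\tau_d<1$. The set of schedules has volume $1/d!$. For $s\in[0,1)$, let $K(s)$ be the number of entries that are at most $s$. Let $\kappa(s)$ be the least integer $\kappa$ with $6^{-\kappa}<1-s$.

**Lemma 3** *For every $d\ge0$ there is a set $\Omega_d$ of schedules, of volume at least $36^{-d}/d!$, whose uniformly random member satisfies*
$$\Pr(K(s)=i)\le\tfrac1{18}\Pr(K(s)\le i)\qquad\text{for all } s \text{ and all odd } i\ge\kappa(s).\tag{1}$$

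**Proof:** The case $d=0$ is trivial. Put $L_i=-\ln(1-\tau_i)$ and $L_0=0$. For a uniformly random schedule, the variables $\xi_i=(d-i+1)(L_i-L_{i-1})$ are independent standard exponentials (Rényi 1953). Let $\varepsilon=\ln(36/35)$, and define $\Omega_d$ by the conditions

- $\xi_i\le\varepsilon$ for every even $i$, and
- $\xi_d\ge d\ln6$ if $d$ is odd.

They hold with probability at least $36^{-d/2}\,6^{-d}=36^{-d}$. Given these conditions the $\xi_i$ remain independent, and those with odd $i<d$ remain standard exponentials.

Let $i\ge\kappa(s)$ be odd. If $i>d$, the left side of (1) is zero. If $i=d$, then $1-\tau_d\le6^{-d}<1-s$, so it is zero again.

Let $i<d$. Put $\ell=-\ln(1-s)$, $y=\varepsilon/(d-i)$ and $\mu=d-i+1$. Then $L_{i+1}\le L_i+y$ and $\mu y\le2\varepsilon$. The increment $L_i-L_{i-1}$ is exponential with rate $\mu$ and independent of $L_{i-1}$. Therefore
$$\Pr(L_i>\ell)\ge\exp(-\mu y)\Pr(L_i>\ell-y)\ge\left(\tfrac{35}{36}\right)^2\Pr(L_{i+1}>\ell).$$
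This gives $\Pr(K(s)\le i-1)\ge\frac{17}{18}\Pr(K(s)\le i)$, which is (1). □

Now let $M(G)$ be inclusion optimal w.r.t. a distribution satisfying composition, and put $d(X)=|Pa_G(X)|$. Fix a causal order of $G$ and a chain for each node. Give each node $X$ an independent uniform schedule from $\Omega_{d(X)}$, with counting function $K_X$. Let $H_s$ be the subgraph of $G$ in which the parents of $X$ are the first $K_X(s)$ members of its chain.

**Lemma 4** $\displaystyle\int_0^1\mathbb E\,|IB(M(H_s))|\,ds\le30n^2.$

**Proof:** Fix $s$ and $X$, and write $\kappa=\kappa(s)$. Follow the descent from $X$ in $H_s$, revealing $K_Y(s)$ on arrival at $Y$. This value determines the parents of $Y$, and hence the next node. No node is visited twice. So, given everything revealed so far, the next value has its unconditioned distribution.

Let $i\ge\kappa$ be odd, and condition on any history in which the descent has just landed on $i+1$. At every later step, by (1), the chance of seeing exactly $i$ parents is at most $1/18$ of the chance of seeing at most $i$. Sum over the step at which at most $i$ parents are first seen. It follows that the descent lands on $i$ with conditional probability at most $1/18$.

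Any $\kappa+2j$ consecutive nonnegative integers include $j$ odd integers that are at least $\kappa$. By Lemma 2(b), $\Pr(u(X)\ge\kappa+2j)\le18^{-j}$. Hence
$$\mathbb E\,3^{u(X)}\le\sum_{j\ge0}3^{\kappa+2j+1}18^{-j}=6\cdot3^\kappa .$$
For each $\kappa\ge1$, the values $s$ with $\kappa(s)=\kappa$ form an interval of length $5\cdot6^{-\kappa}$. By Lemma 2(a), the integral is at most $n^2\sum_{\kappa\ge1}30\cdot2^{-\kappa}=30n^2$. □

**Theorem 2** *Let $p$ satisfy composition and let $M(G)$ be inclusion optimal w.r.t. $p$. If $G$ has $e\ge1$ arcs and in-degrees $d(X)$, then*
$$\pi_p(M(G))\ \ge\ \left(\frac{e}{3000\,n^2}\right)^{e}\prod_{X\in V}\frac1{d(X)!}.$$

**Proof:** Run SES in continuous time, with every improving move firing at rate one. This does not change the distribution of the sequence of models visited. Let $b(M)\le|IB(M)|$ be the number of improving moves at $M$. The density of waiting at $M$ for time $x$ and then making a specified improving move is $\exp(-b(M)x)$.

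Fix $T>0$. Almost every point of $\Omega=\prod_X\Omega_{d(X)}$ defines a trajectory that is at $M(H_s)$ at time $Ts$ and adds one arc at a time. Each of its $e$ moves is improving by Lemma 1(b). It ends at $M(G)$, where $b=0$ by Lemma 1(a). Different points give different trajectories, since a trajectory shows when each edge appeared. Integrating over the $e$ jump times gives
$$\pi_p(M(G))\ge T^e\,\mathrm{vol}(\Omega)\ \mathbb E\exp\left(-T\int_0^1b(M(H_s))\,ds\right).$$
By Jensen's inequality and Lemmas 3 and 4, the right side is at least
$$(T/36)^e\exp(-30n^2T)\prod_X\frac1{d(X)!}.$$
Take $T=e/(30n^2)$ and use $1080\exp(1)<3000$. □

### 3.2 UPPER BOUND

Our examples use the standard parity construction. Let $\mathcal C$ be a family of sets of at least two variables, covering all the variables, and let $\beta\in(1/2,1]$. Independently for each $S\in\mathcal C$, draw a vector of bits indexed by $S$. The vector has even parity with probability $\beta$ and is uniform given its parity. Each variable is the tuple of the bits it indexes. We call this a *parity distribution*. It is strictly positive if $\beta<1$.

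**Lemma 5** *In a parity distribution, $A\not\perp B|C$ iff some $S\in\mathcal C$ with $S\subseteq ABC$ meets both $A$ and $B$.*

**Proof:** Every proper subvector of each bit vector is uniform. So the entropy of a set $D$, in bits, is $\sum_S(|S\cap D|-\delta\,1[S\subseteq D])$ for a constant $\delta>0$. The mutual information of $A$ and $B$ given $C$ is then $\delta$ times the number of sets in the statement. □

**Theorem 3** *For all $2\le d\le n/2$ there are a distribution $p$ satisfying composition and an inclusion optimal model $M(G)$, where $G$ has maximum in-degree $d$ and $e=d(n-d)+d-2$ arcs, such that*
$$\pi_p(M(G))\le(736/n)^{d(n-d)}\le(1500/n)^e .$$

For this model $e\ge dn/2$ and $\prod_X d(X)!\le d^e$, so Theorem 2 gives $\pi_p(M(G))\ge(6000n)^{-e}$. The two bounds differ only in the constant.

**Proof:** The idea is to force the arcs of $G$ to arrive in a nearly fixed order at each node, while quadratically many irreparable moves compete with them.

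*The distribution.* Put $r=d-1$, $m=n-d$ and $W=\{Z,X_1,\dots,X_r\}$. Let $q$ be the parity distribution with $\beta=1$ on $W$ and one more variable $Y=X_{r+1}$, defined by the sets
$$\{Z,Y\}\qquad\text{and}\qquad S_{h,i}=\{X_1,\dots,X_h,X_i\},\quad1\le h<i\le r+1 .$$
Obtain $p$ by replacing $Y$ with $m$ identical *copies* $Y_1,\dots,Y_m$.

The variable $Y$ is a function of $W$. Its bits from $\{Z,Y\}$ and $S_{r,r+1}$ show that it is not a function of any proper subset of $W$. Together with Lemma 5, this gives the following facts about $p$.

1. A copy is independent of everything given a set that contains another copy.
2. If $P$ contains no copy, then $Y_j\not\perp Y_l|P$ iff $P\ne W$.
3. If $P$ contains no copy, then $Y_j\not\perp Z|P$ always, and $Y_j\not\perp X_i|P$ iff $X_1,\dots,X_{i-1}\in P$.
4. If $h<i$ and $X_1,\dots,X_{h-1}\in P$, then $X_h\not\perp X_i|P$.
5. $Z\perp X_i|P$ for every $P$.

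To check composition, we show that $A\not\perp B|C$ is always witnessed by a pair of single variables. In $q$, take a set $S$ as in Lemma 5. The case $S=\{Z,Y\}$ is immediate. Otherwise, let $X_h$ have the least index in $S\setminus C$. Say $X_h\in A$, and pick $X_i\in S\cap B$. Then $S_{h,i}\subseteq CX_hX_i$, so $X_h\not\perp X_i|C$.

In $p$, the claim reduces to that for $q$ unless both $A$ and $B$ contain a copy and $C$ contains none. In that case, if $C\neq W$, the two copies are dependent. If $C=W$, then $A$ and $B$ are functions of $C$ and hence independent given $C$.

*The model.* Let $G$ have all arcs from $W$ to the copies, and the arcs $X_i\to X_1$ for $2\le i\le r$. By Lemma 5, $X_2,\dots,X_r$ are mutually independent and $Z\perp X_1\dots X_r$. As the copies are functions of $W$, we have $p\in M(G)$.

Every arc into a copy lies in a v-structure, so each copy has parent set $W$ in every equivalent DAG. Removing such an arc is not improving by fact 3. Removing an edge $X_1X_i$ is not improving by fact 4. By Lemma 1(a), $M(G)$ is inclusion optimal.

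Call a run *successful* if it ends at $M(G)$. Call the $N=md$ edges between $W$ and the copies the *main edges*. Steps 1 to 4 concern successful runs.

*Step 1: no two copies are ever adjacent.* Suppose that $(Y_j,Y_l|P)$ is the first addition joining two copies. By facts 1 and 2, $P$ contains no copy and misses some $U\in W$.

By (C) and fact 1, a value $c(Y_jY_lU')$ can be raised only by an addition that joins $Y_j$ and $Y_l$ and has $U'$ in its conditioning set. So, as long as the new edge remains, this value is zero when $U'$ is $U$ or a third copy. By (C), the conditioning set of the first removal of this edge contains neither $U$ nor a copy. By fact 2, that removal is not improving. The edge is therefore permanent, although it is not in $G$. This is a contradiction.

It follows that all values $c(Y_jY_lU')$ stay zero. Hence no node ever has two copies as parents. Also, no move has a copy both as an endpoint and in its conditioning set.

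*Step 2: each main edge is added once and never removed.* For $Y_jZ$ this follows from Step 1 and fact 3. For $0\le h<i\le r$, put
$$D_{j,h,i}=\{Y_j,X_1,\dots,X_h,X_i\}.$$
By (C) and fact 4, no improving removal between two $X$-nodes lowers $c(D_{j,h,i})$. Now consider $D_{j,i-1,i}=\{Y_j,X_1,\dots,X_i\}$. A removal of $Y_jX_h$ that lowered its value would have $X_1,\dots,X_{h-1}$ and no copy in its conditioning set. By fact 3 it would not be improving. So $c(D_{j,i-1,i})$ never falls.

Every improving addition of $Y_jX_i$ raises this value, so there is at most one such addition. The edge is present at the end, which proves the claim. In consequence, no value $c(D_{j,h,i})$ ever falls.

*Step 3: the order of the main edges determines their labels.* Let $1\le h<i\le r$. The addition of $Y_jX_i$ raises $c(D_{j,h,i})$. The addition of $Y_jX_h$ would raise it too if its conditioning set contained $X_i$, which Step 2 rules out. So the $X$-nodes in the conditioning set of $Y_jX_h$ are exactly $X_1,\dots,X_{h-1}$.

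By fact 5, $Z$ and $X_i$ are never adjacent. Thus $c(Y_jZX_i)$ is zero while either of $Y_jZ$ and $Y_jX_i$ is missing, and only the additions of these two edges can change it. It equals one at the end. So the later addition has the third node in its conditioning set, and the earlier one does not. This fixes all the conditioning sets.

*Step 4: at most $(8n)^N$ orders occur.* Call a present edge $Y_jX_i$ *floating* if some $Y_jX_h$ with $h<i$ is absent. Fix a DAG for the current model. If $Y_jX_i$ floats, then $\{Y_j,X_1,\dots,X_i\}$ has a sink by Step 2, and this sink is not $Y_j$. So $Y_j$ is a parent of the sink of $\{X_1,\dots,X_i\}$. By Step 1, each $X_i$ therefore has at most one floating edge at any time.

Read the order backwards, erasing one edge at a time. Encode each erased edge by a symbol and an integer $g\ge0$.

- For $Y_jZ$, record $j$ and put $g=0$.
- For a floating $Y_jX_i$, record $i$ and put $g=0$.
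- For a non-floating $Y_jX_i$, record $j$. Let $g$ be the number of non-floating edges $Y_jX_h$ with $h>i$.

Using separate symbols for the three cases takes $2m+r\le2n$ symbols. Given the edges still present, the code identifies the erased edge. In the third case $g$ edges start to float, and they float until they are erased. So the integers sum to at most $N$. The number of codes is at most $(2n)^N\binom{2N}{N}\le(8n)^N$.

*Step 5: each order is unlikely.* Fix an order, and with it the $N$ labels. In a successful run with this order, the moves with a copy as an endpoint are exactly the $N$ prescribed ones.

Suppose that a run has made the first $t-1$ of them and no other such move. Then at least $z=\lceil(N-t+1)/d\rceil$ copies still miss a main edge. Any two of these can be joined in the direction of a causal order, and this addition is improving by fact 2. This remains true whatever moves are made inside $W$. By (C), at most one available move has the prescribed label. So the next move with a copy as an endpoint is the prescribed one with probability at most
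$$\frac1{1+\binom z2}\le\frac3{z^2}.$$
As $t$ runs from 1 to $N$, each value $z=1,\dots,m$ occurs $d$ times. Since $m!\ge(m/\exp(1))^m$, the order has probability at most $3^N/(m!)^{2d}\le(23/m^2)^N$.

By Step 4 and $m\ge n/2$, we get $\pi_p(M(G))\le(184n/m^2)^N\le(736/n)^N$. The last inequality of the theorem follows from $n^{e-N}=n^{d-2}\le2^{dn/2}\le2^N$. □

Let $\rho(n,d)$ be the least value of $\pi_p(M(G))$ over all $p$ satisfying composition and all inclusion optimal $M(G)$ with in-degrees at most $d$.

**Corollary 1** *For $2\le d\le n/2$,*
$$(3000n)^{-dn}\le\rho(n,d)\le(n/736)^{-d(n-d)} .$$
*In particular, $\rho(n,d)=n^{-(1+o(1))dn}$ for $2\le d=o(n)$. With no bound on the in-degree,*
$$n^{-(1/2+o(1))n^2}\le\rho(n,n-1)\le n^{-(1/4-o(1))n^2}.$$

**Proof:** Theorem 2 gives the lower bound $(e/(3000dn^2))^e$, which decreases in $e$ for $e\le dn$. Substitute $e=dn$ for the first claim, and $d=n$, $e=n^2/2$ for the last. The upper bounds come from Theorem 3, with $d=\lfloor n/2\rfloor$ in the last claim. □

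There are at most $3^{n(n-1)/2}$ DAGs. For large $n$, SES can thus be less likely to return a given optimum than a uniformly random DAG is to represent it.

## 4 CES ALGORITHM

A much better guarantee is obtained by randomizing which node receives its parents next. The *counter-guided equivalence search algorithm* (CES) does this by guessing the number of children of each node.

```
CES (k∈[0,1])
θ = uniform random number in (0,1)
for each node X, draw t(X) independently
    with Pr(t(X)=i) = (1-θ)·θ^i, i = 0,1,2,...
H = empty graph
R = V
while R is not empty
    Y = a node of R with the least t(Y)
    R = R \ {Y}
    while adding some X→Y with X∈R increases the score
        add a k-greedy choice of such an arc to H
    while removing some arc into Y increases the score
        remove a k-greedy choice of such an arc from H
    t(X) = t(X)-1 for every parent X of Y
return the result of KES(k) started at M(H)
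```

Like KES, CES starts at the empty graph and makes only score increasing moves in the inclusion boundary. The two inner loops are the grow-shrink procedure of Margaritis and Thrun (1999). Eliminating variables one at a time by means of their Markov boundaries also appears in Mokhtarian et al. (2021). The counters are motivated by the classical fact that an acyclic orientation of a given graph is determined by its out-degrees (see Manber and Tompa 1984). Here the graph is not given, and the distribution takes its place.

**Theorem 4** *Let $p$ satisfy composition and let $k\in[0,1]$. With probability tending to one, the data are such that the following hold.*

*(a) CES makes at most $n(n-1)$ moves and returns an inclusion optimal model.*

*(b) If $p$ satisfies intersection, e.g. if it is strictly positive, then CES returns each inclusion optimal model with $e$ arcs with probability at least*
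$$\frac{n!\,e!}{(n+e+1)!}\ \ge\ \frac{(3+3e/n)^{-n}}{n+e+1}.$$

**Proof:** We may assume that the score increasing moves are exactly the improving ones.

(a) When the first inner loop for $Y$ ends, $Y\perp X|Pa(Y)$ for every $X\in R\setminus Pa(Y)$. By composition,
$$Y\perp R\setminus Pa(Y)\,|\,Pa(Y).\tag{2}$$
By contraction, each improving removal preserves (2). The reverse of the order in which the nodes are selected is a causal order of $H$. Hence $p\in M(H)$ when the outer loop ends. By Lemma 1(a), KES then makes only removals and stops at an inclusion optimal model. Each pair of nodes is joined at most once, which bounds the number of moves.

(b) Let $M(G)$ be inclusion optimal with $e$ arcs. The initial counters equal the out-degrees in $G$ with probability
$$\int_0^1(1-\theta)^n\theta^e\,d\theta=\frac{n!\,e!}{(n+e+1)!}.$$
We show that CES then returns $M(G)$, whatever its other choices. We claim that at the start of each round

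- $R$ contains all $G$-parents of its members,
- each node outside $R$ has the same parents in $H$ as in $G$, and
- for $X\in R$, $t(X)$ is the number of $G$-children of $X$ in $R$.

This holds initially. If it holds in some round, then the least counter in $R$ is zero, so the selected node $Y$ has no children in $R$. By the first condition it has no descendants in $R$ either. Put $P=Pa_G(Y)$. Once $Y$ has left $R$, we have $P\subseteq R$ and $Y\perp R\setminus P|P$.

Let $Q$ be the parent set of $Y$ after the two inner loops. Then $Y\perp Q\setminus P|P$, and $Y\perp P\setminus Q|Q$ by (2). Intersection and decomposition give $Y\perp P\setminus Q\,|\,P\cap Q$. By Lemma 1(b), $P\subseteq Q$. Any $X\in Q\setminus P$ would satisfy $Y\perp X|Q\setminus X$ by weak union and decomposition, so the second loop would not have ended. Hence $Q=P$, and the three conditions hold in the next round.

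At the end $H=G$, and KES stops at once. The last inequality follows from $\binom{n+e}{n}\le(3(n+e)/n)^n$. □

The bound in (b) exceeds the baseline $1/n!$ for large $n$ whenever $e=o(n^2)$. It applies in particular to every model that contains $p$ with the fewest parameters, since such a model is inclusion optimal.

## 5 WORST CASE COMPARISON

We now compare SES and CES with each other and with arbitrary algorithms. If a distribution has $L$ inclusion optimal models, then every algorithm returns one of them with probability at most $1/L$.

The first three examples use parity distributions with $\beta<1$ in which $\mathcal C$ is the edge set of an undirected graph $U$. By Lemma 5, $A\not\perp B|C$ iff an edge of $U$ joins $A$ and $B$. These distributions are therefore strictly positive and satisfy composition. Their inclusion optimal models are those whose edges are exactly the edges of $U$. SES adds these edges one at a time and removes none. If $U$ has no triangle, then whether two edges form a v-structure is settled for good when the later one is added.

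**Example 1** *Let $U$ be a star and let $M$ be its model without v-structures. Suppose that $t$ edges have been added without creating a v-structure. Each remaining edge can be added in $t+1$ ways. One creates no v-structure, and each of the others creates one with an existing edge. Hence $\pi_p(M)=1/(n-1)!$, so Theorem 2 is sharp for in-degree one as well. CES returns $M$ with probability at least $4^{-n}/(2n)$.*

**Example 2** *Let $U$ be complete bipartite with two sides of size $n/2$, and let $G$ direct all edges from the first side to the second. A run that ends at $M(G)$ visits only models of subgraphs of $G$. Suppose that it adds the edge of an arc $X\to Y$ when $Y$ already has a parent. Both directions are acyclic and improving, and they give different models. Given the edge chosen, the run thus stays on course with probability at most $1/2$. There are $(n/2)(n/2-1)$ such steps, so $\pi_p(M(G))\le2^{-n(n-2)/4}$. CES returns $M(G)$ with probability at least $2^{-O(n\log n)}$.*

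So CES improves on SES within the class of strictly positive distributions. The next example shows that Theorem 4(b) is optimal in that class, up to a constant factor in the base.

**Example 3** *Let $d\ge2$, let $2d$ divide $n$, and let $U$ consist of disjoint complete bipartite graphs with sides of size $d$. Every inclusion optimal model has $e=dn/2$ arcs and in-degrees at most $d$. Orient one block by an order $X_{\sigma(1)},Y_{\tau(1)},\dots,X_{\sigma(d)},Y_{\tau(d)}$ that alternates between its sides. Then $Y_{\tau(i)}$ is the center of $\binom i2$ v-structures. So the model determines $\tau$, and it determines $\sigma$ up to a swap of the first two entries. This gives at least $(d!)^2/2\ge(d/3)^{2d}$ models per block. Every algorithm therefore returns some inclusion optimal model with probability at most $(d/3)^{-n}=(2e/(3n))^{-n}$.*

Finally, intersection cannot be dropped from Theorem 4(b). Without it, no algorithm has a better exponent than SES for small in-degrees.

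**Example 4** *Take $d\ge2$ independent fair bits. For each bit let $s$ variables be equal to it, and let the remaining $m=n-ds$ variables be equal to the whole tuple of bits. Then $A\not\perp B|C$ iff some bit occurs in both $A$ and $B$ but not in $C$, so composition holds. Join the $s$ variables of each bit by a directed path, and give each tuple variable one parent from each path. The resulting model contains the distribution. The arcs into tuple variables are compelled, and every other node has at most one parent in each equivalent DAG. Hence no removal is improving, and we obtain $s^{dm}$ inclusion optimal models. For $d=n^{o(1)}$ and $s=\lfloor n/(d\ln n)\rfloor$, their number is $n^{(1-o(1))dn}$. This matches Corollary 1.*

## 6 CONCLUSIONS

We turned the reachability theorem of Nielsen et al. into a sharp quantitative statement. Under composition alone, the worst case probability that SES returns a given inclusion optimal model of in-degree $d=o(n)$ is $n^{-(1+o(1))dn}$. For $2\le d=n^{o(1)}$, no algorithm has a better exponent. If the distribution is also strictly positive, the best possible guarantee is exponential in $n$ with a base of order $d$. CES attains it for every value of $k$, whereas SES does not.

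Two questions remain open. The first is the constant in the exponent $\Theta(n^2)$ of Corollary 1, which lies between $1/4$ and $1/2$. The second is the exact worst case of SES over strictly positive distributions with $d\ge2$, since the distribution in Theorem 3 has deterministic relations. All our results concern the large sample limit. Theorem 4(a) bounds the number of moves, and the final call to KES may still inspect a large neighborhood.
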